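# Convergence of Adaptive Averaging by a Single Compactness Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Magnanti–Perakis convergence theorem for adaptive averaging in $R^n$. The theorem concerns a map with a fixed point and arbitrary real step sizes, linked by two assumptions called A1 and A2. We (i) prove it from one identity and one compactness argument, for continuous maps and for all maps with a closedness property that the original proof uses without stating it as a hypothesis, (ii) show that the theorem is false if no such property is assumed, and (iii) show that the same proof allows a weaker form of A2. As a special case, we obtain convergence of the modified steepest descent method for nonexpansive maps with a fixed point, when its penalty parameter exceeds $4$, or exceeds $1/2$ and the map is affine.

**Key Words:** Fixed Point Problems, Adaptive Averaging, Fejér Monotonicity, Nonexpansive Maps, Line Searches.

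## 1 Introduction

Many algorithms for optimization, equilibrium and variational inequality problems search for a fixed point of a map $T:K\to K$ on a closed, convex set $K\subseteq R^n$:

$$FP(T,K):\quad \text{Find } x^*\in K \text{ with } T(x^*)=x^*. \tag{1}$$

Repeated application of $T$ can fail even for a rotation of the plane. A classical remedy (see [4], [5], [6], [10]) is the averaged iteration

$$x_{k+1}=x_k+a_k(T(x_k)-x_k),\qquad k=1,2,\dots. \tag{2}$$

If $T$ is nonexpansive and has a fixed point, these iterates converge whenever $a_k\in[0,1]$ and $\sum_k a_k(1-a_k)=+\infty$.

Magnanti and Perakis [8], [9] proposed choosing $a_k$ by minimizing a potential, and Iiduka [7] later studied related line searches. The main theorem of [8], its Theorem 1, replaces the classical conditions by two joint assumptions on the map and the step sizes. It allows expansive maps and step sizes outside $[0,1]$. Our comments refer to the working paper [8]. We have not examined the text of the journal version [9].

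The only proof of this theorem that we know is the one in [8]. It has four stages:

(a) It writes the decrease in the squared distance to a fixed point as a product of two factors.

(b) Since the product tends to zero, it asserts that one of the factors tends to zero.

(c) In each of the two cases, it shows that every limit point is a fixed point. One case uses a separate proposition on asymptotically regular sequences.

(d) It shows that there is only one limit point.

Stage (b) needs repair, because the two factors can be small at different indices. The proposition in stage (c) needs a hypothesis such as continuity. Section 2.2 illustrates both points.

We keep the identity (a) and replace stages (b)–(d) by one question: *does the closure of the set of iterates contain a fixed point?* If it does, the iterates converge to that point. If it does not, one factor is bounded below by a positive constant, and dividing by that constant produces a contradiction.

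The ingredients are classical. The monotonicity of distances to fixed points is known as Fejér monotonicity, and it is well known that one fixed limit point then forces convergence (see [1, Proposition 2.4]). The telescoping sum comes from the standard analysis of (2) (see [3, Theorem 5.14]). Senter and Dotson [12] used lower bounds on $\|x-T(x)\|$ away from the fixed points. Our contribution is the shorter arrangement of these ideas. The proofs below use none of the cited results.

### 1.1 Preliminaries: Residuals and Fixed Points

Fix a symmetric, positive definite matrix $G$, and write $\langle u,v\rangle=u^tGv$ and $\|u\|^2=\langle u,u\rangle$. Expanding both sides shows that, for every real $a$,

$$\|(1-a)u+av\|^2=(1-a)\|u\|^2+a\|v\|^2-a(1-a)\|u-v\|^2. \tag{3}$$

The *residual* at $x\in K$ is $r(x)=\|x-T(x)\|$. The only regularity we require of $T$ is the following.

**A0.** If a nonempty compact subset of $K$ contains no fixed point, then $r$ has a positive lower bound on it.

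Every continuous map satisfies A0, since a positive continuous function on a compact set has a positive minimum.

Theorem 1 of [8] does not mention continuity. Its proof instead invokes Proposition 4(ii) of that paper, which asserts that every limit point of a bounded sequence $\{y_j\}$ with $r(y_j)\to0$ is a fixed point. Any map for which this assertion is true satisfies A0. Indeed, if $r$ has infimum zero on a compact set, then a minimizing sequence has a limit point in that set, and this point is fixed. Thus A0 asks for no more than the original proof uses. Closedness conditions of this kind are standard (see [2], [4], [11]).

Section 2 proves the theorem and examines its hypotheses. Section 3 applies it to two step size rules, and Section 4 concludes.

## 2 Adaptive Averaging: The General Case

### 2.1 Convergence Analysis

Let $\{x_k\}\subseteq K$ satisfy (2). The step sizes may be any real numbers that keep the iterates in $K$, and the rule that selects them plays no role. If some iterate is a fixed point, the sequence is constant from then on. We therefore assume throughout that $r(x_k)>0$ for all $k$.

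Following [8], define for each fixed point $z$

$$A_k(z)=\frac{\|x_k-z\|^2-\|T(x_k)-z\|^2}{r(x_k)^2}+1-a_k .$$

The two assumptions of [8] are as follows.

**A1.** $a_kA_k(z)\ge0$ for all $k$ and all fixed points $z$.

**A2.** For each fixed point $z$, if $a_kA_k(z)\to0$, then all limit points of $\{x_k\}$ are fixed points.

**Theorem 1** (Magnanti and Perakis [8]): *Let $T$ be continuous or, more generally, satisfy A0, and suppose that $T$ has a fixed point $x^*$. If A1 and A2 hold, then $\{x_k\}$ converges to a fixed point.*

**Proof:** For any fixed point $z$, identity (3) with $u=x_k-z$, $v=T(x_k)-z$ and $a=a_k$ gives

$$\|x_k-z\|^2-\|x_{k+1}-z\|^2=a_kA_k(z)\,r(x_k)^2. \tag{4}$$

By A1, the distance from $x_k$ to each fixed point is nonincreasing. In particular, the closure $X$ of $\{x_1,x_2,\dots\}$ is a compact subset of $K$. If $X$ contains a fixed point $z$, then $\|x_k-z\|$ decreases to its infimum, which is zero, and we are done.

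Otherwise, A0 gives $r\ge\delta>0$ on $X$, and summing (4) yields

$$\sum_k a_kA_k(x^*)\le \frac{\|x_1-x^*\|^2}{\delta^2}. \tag{5}$$

Hence $a_kA_k(x^*)\to0$. The compact set $X$ contains a limit point of $\{x_k\}$, and by A2 this point is fixed, a contradiction. Q.E.D.

### 2.2 The Role of the Assumptions

The proof uses A2 only to pass from (5) to one fixed limit point. The following weaker assumption does this directly.

**A2′.** If $\sum_k a_kA_k(x^*)<+\infty$, then some limit point of $\{x_k\}$ is a fixed point.

**Corollary 1:** *Theorem 1 remains true with A2′, for the single fixed point $x^*$, in place of A2.*

The next example shows that A0 cannot be omitted, and that stage (b) of the original proof can fail.

**Example:**

Let $K=[-1,1]$, $G=1$ and $c\in\{-1,0\}$. For integers $k\ge1$, set $T(2^{-k})=0$ if $k$ is odd and $T(2^{-k})=-1$ if $k$ is even. At all other points set $T(x)=c$. Then $c$ is the only fixed point.

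Start at $x_1=1/2$, and take

$$a_k=\frac12 \quad (k \text{ odd}),\qquad a_k=\frac{x_k}{2(1+x_k)}\quad (k\text{ even}).$$

Then $x_k=2^{-k}$ for all $k$, and (4) gives

$$a_kA_k(c)\,r(x_k)^2=\tfrac34x_k^2-cx_k\ \ge\ \tfrac34x_k^2 .$$

Thus A1 holds. For odd $k$ we have $r(x_k)=x_k$, so $a_kA_k(c)\ge3/4$, and A2 holds vacuously. For even $k$ we have $r(x_k)>1$. The product in (4) tends to zero, but neither $a_kA_k(c)$ nor $r(x_k)^2$ does.

- If $c=-1$, the iterates converge to $0$, which is not a fixed point. So A1 and A2 alone do not imply the conclusion.
- If $c=0$, then $r(x)\ge|x|$ on $K$. Both A0 and the assertion of [8, Proposition 4(ii)] hold. Theorem 1 applies, although both alternatives of stage (b) are false.

**Remarks:**

1. The proof uses A0 only for the set $X$. For that set, A0 is also necessary: if the iterates converge to a fixed point, then $X$ contains it and the condition is vacuous. The proof therefore covers every instance in which the statement printed in [8] is true.

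2. One can also repair the original proof by standard means. Separate the cases $\liminf r(x_k)>0$ and $\liminf r(x_k)=0$. In the second case, extract a subsequence with vanishing residuals and then a convergent subsequence of it. Finish both cases with the limit point criterion of [1, Proposition 2.4]. Our proof rests on the same principles, and its gain over this repair is one of economy. For continuous $T$, the extreme value theorem on $X$ removes the second case, so we never study the limiting behavior of the residuals.

## 3 Adaptive Averaging: Specific Cases

In this section $T$ is *nonexpansive*, that is, $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y\in K$. Such a map is continuous and so satisfies A0.

To recover the classical averaging theorem, Magnanti and Perakis verify A2 by a separate argument that uses monotonicity of the residuals [8, Theorem 2]. With A2′ this argument is unnecessary.

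**Corollary 2** (see [5], [6]): *Let $T$ be nonexpansive with a fixed point. If $a_k\in[0,1]$ and $\sum_k a_k(1-a_k)=+\infty$, then $\{x_k\}$ converges to a fixed point.*

**Proof:** For each fixed point $z$, nonexpansiveness gives $a_kA_k(z)\ge a_k(1-a_k)\ge0$. Hence A1 holds. The series in A2′ diverges, so A2′ holds vacuously, and Corollary 1 applies. Q.E.D.

We next consider the modified steepest descent method, which is scheme VI of [8]. Let $F=I-T$ and $x_k(a)=x_k-aF(x_k)$. The step size $a_k$ minimizes the potential

$$g_k(a)=\langle F(x_k(a)),F(x_k)\rangle^2-\beta a(1-a)\,r(x_k)^4 \tag{6}$$

over $[0,1]$, or over any larger set of values $a$ for which $x_k(a)\in K$. The penalty in (6) has the sign used in equations (23) and (24) of [8]. The display defining the scheme there has the opposite sign.

Theorem 9 of [8] requires $\beta>4$, or $\beta>1$ for affine maps. The following proof uses the comparison of potential values from [8, Proposition 6] and the affine step size formula from that paper.

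**Theorem 2:** *Let $T$ be nonexpansive with a fixed point. Suppose that $\beta>4$, or that $T$ is affine and $\beta>1/2$. Then the iterates obtained by minimizing (6) converge to a fixed point.*

**Proof:** It suffices to bound $a_k(1-a_k)$ below by a positive constant. This forces $a_k\in(0,1)$, and Corollary 2 then applies.

For $a\in[0,1]$,

$$r(x_k(a))\le\|x_k(a)-T(x_k)\|+\|T(x_k)-T(x_k(a))\|\le(1-a)r(x_k)+a\,r(x_k)=r(x_k).$$

Put $\varphi(a)=\langle F(x_k(a)),F(x_k)\rangle/r(x_k)^2$. By the Cauchy–Schwarz inequality, $|\varphi|\le1$ on $[0,1]$. The step size $a_k$ minimizes $\varphi(a)^2-\beta a(1-a)$, so comparison with $a=1/2$ gives

$$-\beta a_k(1-a_k)\le\varphi(a_k)^2-\beta a_k(1-a_k)\le1-\frac{\beta}{4}.$$

If $\beta>4$, then $a_k(1-a_k)\ge\frac14-\frac1\beta>0$.

Now let $T$ be affine and $\beta>1/2$. Then $\varphi(a)=1-ma$ for a number $m$ depending on $k$, and $|\varphi(1)|\le1$ gives $0\le m\le2$. The strictly convex quadratic $(1-ma)^2-\beta a(1-a)$ has its minimum over $R$ at

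$$\bar a=\frac{\beta+2m}{2(\beta+m^2)} .$$

Since $m^2\le 2m\le 4$ and $2m(1-m)\le\frac12$,

$$\bar a\ge\frac12,\qquad 1-\bar a=\frac{\beta-2m(1-m)}{2(\beta+m^2)}\ge\frac{\beta-\frac12}{2(\beta+4)}>0 .$$

Thus $\bar a\in[0,1]$, so $a_k=\bar a$. These two bounds give a positive lower bound on $a_k(1-a_k)$ that is independent of $k$. Q.E.D.

**Example:**

The affine statement fails at $\beta=1/2$. Let $T$ be the rotation of $R^2$ through $60^\circ$, and let $G=I$. Then $m=1-\cos60^\circ=1/2$ and $a_k=1$ at every step. The iterates cycle from any nonzero starting point.

## 4 Conclusions and Open Questions

For maps satisfying A0, and in particular for continuous maps, the adaptive averaging theorem follows from identity (4) and the compactness of the closure of the iterates. The same proof needs only the summability assumption A2′, which makes the classical averaging theorem an immediate consequence. We have not treated the other potentials, the convergence rates or the inexact line searches of [8].

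Our argument leaves two questions unanswered.

- *In a Hilbert space, the closure of the iterates need not be compact. Which forms of A0 and A2 give weak convergence for arbitrary real step sizes?*
- *For which $\beta\le4$ does minimizing (6) give convergence for every nonexpansive map with a fixed point?*

## References

[1] A. Arakcheev and H.H. Bauschke (2025), "On Opial's lemma", arXiv:2503.22004.

[2] H.H. Bauschke, J. Chen and X. Wang (2012), "A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition", arXiv:1211.1639.

[3] H.H. Bauschke and P.L. Combettes (2011), *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, New York.

[4] W.G. Dotson, Jr. (1970), "On the Mann iterative process", *Transactions of the American Mathematical Society*, 149, 65-73.

[5] J.C. Dunn (1973), "On recursive averaging processes and Hilbert space extensions of the contraction mapping principle", *Journal of the Franklin Institute*, 295, 117-133.

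[6] C.W. Groetsch (1972), "A note on segmenting Mann iterates", *Journal of Mathematical Analysis and Applications*, 40, 369-372.

[7] H. Iiduka (2015), "Line search fixed point algorithms based on nonlinear conjugate gradient directions: application to constrained smooth convex optimization", arXiv:1509.05605.

[8] T.L. Magnanti and G. Perakis (1997), "Solving variational inequality and fixed point problems by averaging and optimizing potentials", Working Paper OR 324-97, Operations Research Center, MIT.

[9] T.L. Magnanti and G. Perakis (2004), "Solving variational inequality and fixed point problems by line searches and potential optimization", *Mathematical Programming*, 101, 435-461.

[10] W.R. Mann (1953), "Mean value methods in iteration", *Proceedings of the American Mathematical Society*, 4, 506-510.

[11] L. Maruster and S. Maruster (2009), "On the convex feasibility problem", arXiv:0905.4909.

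[12] H.F. Senter and W.G. Dotson, Jr. (1974), "Approximating fixed points of nonexpansive mappings", *Proceedings of the American Mathematical Society*, 44, 375-380.
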